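# Reduction and Universality for Semigraphoids with Few Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of $r$ conditional independence statements has four natural closures: the smallest semigraphoid, semimatroid, linear semigraphoid over a fixed field, and discrete probabilistic semigraphoid containing it. Each closure is shown to be a factor of an expansion of a closure of the same kind over at most $(r^2+3r+4)2^{r-2}$ elements. Hence an unsound rule with $r$ antecedents has a counterexample with at most $2^{r+O(\log r)}$ nontrivial variables, and a closure has at most $2^{2^{r+O(\log r)}}$ dominators. Both bounds are sharp up to the term $O(\log r)$.

Conversely, few generators can simulate many. Every semigraphoid with $m$ generators over $n$ elements is a minor of a semigraphoid with $\log_2(mn)+O(\log\log(mn))$ generators, all but one of which depend only on $m$ and $n$. The same compression works for the semimatroid and linear closures. It is not established for the probabilistic closure. In particular, every semigraphoid over $n$ elements is a minor of one with $n+O(\log n)$ generators, and almost all of them need at least $n-2$.

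*Keywords:* Semigraphoid, Conditional independence, Generator, Dominator, Minor, Expansion, Secret sharing.

## 1. Introduction

Semigraphoids are the structures closed under the elementary rules of conditional independence [4, 13]. These rules do not characterize conditional independence of random variables. No finite system of rules does [14], and the implication problem is undecidable [6, 7]. Even derivations by the elementary rules can be exponentially long [11]. A structure theory therefore needs a parameter that keeps a list of statements manageable, and the most natural one is its length, the number of generators.

Studený [15] proved that a semigraphoid with two generators is probabilistic and has at most 19 dominators, that is, maximal statements. Dominators have since served as a representation of semigraphoids, see [16]. Matúš [12] started a classification by generators. He showed that a semigraphoid with $r$ generators is an expansion of a minor of a canonical semigraphoid, which has between $3^r$ and $4^r$ elements. He then worked out the case $r=2$, where all these semigraphoids are linear. What the canonical semigraphoids contain for larger $r$ remained open. We know of no later improvement of his reduction for general $r$.

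This paper determines how much structure $r$ generators can carry. In several senses the answer is $2^r$, up to a factor polynomial in $r$.

The upper bounds come from Theorem 1 in Section 4. It replaces the canonical semigraphoids by *primitive* ones, which have $O(r^2 2^r)$ elements, and only $O(r^2)$ when the graph of the generators has bounded chromatic number. The theorem holds for semigraphoids, semimatroids, linear semigraphoids and probabilistic semigraphoids alike. Its proof splits each element into shares by the secret sharing scheme of [5], see also [1]. It also needs that expansions of probabilistic semigraphoids are probabilistic. This was conjectured in Remark 15 of [12] and is proved in Section 3. Consequences for dominators and counterexamples are drawn in Section 5.

Sections 6–8 lead to the main result, Theorem 2. Any list of $m$ statements over $n$ elements can be encoded in a single statement, which is added to a fixed list of about $\log_2(mn)$ statements. The closure of the original list is a minor of the closure of the new one. This is proved for the semigraphoid, semimatroid and linear closures; for the probabilistic closure only two inclusions are obtained, see Remark 4. Thus the canonical semigraphoids are universal, and their classification for $r$ generators includes that of all semigraphoids over $r-O(\log r)$ elements. The closest encoding known to us is that of Li [8], who packs an undecidable family of implications into two Bayesian networks. Written as lists of statements, such networks have a length proportional to the number of variables.

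In Section 9 each of the two main theorems is used to show that the other is nearly optimal.

## 2. Basic definitions and facts

We keep the notation of [12]. Juxtaposition of sets means union, elements are identified with singletons, and logarithms are binary. For a finite set $N$, let $\mathcal R(N)$ consist of the couples $(ij|K)$ with $i\ne j$ in $N$ and $K\subseteq N-ij$. A *semigraphoid* is a set $\mathcal L\subseteq\mathcal R(N)$ satisfying

$$\{(ij|kL),(ik|L)\}\subseteq\mathcal L\iff\{(ik|jL),(ij|L)\}\subseteq\mathcal L. \tag{1}$$

A *triple* $(I,J|K)$ consists of disjoint subsets of $N$. It is *trivial* if $I$ or $J$ is empty. We say that $\mathcal L$ *contains* the triple if it contains

$$(I,J|K)_\star=\{(ij|L)\,;\ i\in I,\ j\in J,\ K\subseteq L\subseteq IJK-ij\}.$$

Every semigraphoid obeys the extended axiom

$$(I,J|KL)_\star\cup(I,K|L)_\star\subseteq\mathcal L\iff(I,JK|L)_\star\subseteq\mathcal L. \tag{2}$$

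A nontrivial triple satisfies $(I,J|K)_\star\subseteq(I',J'|K')_\star$ if and only if, up to the order of $I'$ and $J'$,

$$I\subseteq I',\qquad J\subseteq J',\qquad K'\subseteq K\subseteq I'J'K'. \tag{3}$$

The maximal nonempty sets $(I,J|K)_\star$ contained in $\mathcal L$ are its *dominators*. An element $i$ is a *loop* if $\mathcal L$ contains all couples $(ij|K)$.

Let $\mathcal K$ be a semigraphoid over $M$. For disjoint $N,Z\subseteq M$, the *minor* of $\mathcal K$ on $N$ with $Z$ contracted is $\{(ij|K)\in\mathcal R(N)\,;\ (ij|KZ)\in\mathcal K\}$. Suppose instead that $M$ is partitioned into nonempty sets $i^\rho$, $i\in N$, and put $K^\rho=\bigcup_{i\in K}i^\rho$. The *factor* of $\mathcal K$ and the *expansion* of a semigraphoid $\mathcal L$ over $N$ are

$$\mathcal K_\rho=\{(ij|K)\,;\ (i^\rho,j^\rho|K^\rho)_\star\subseteq\mathcal K\},\qquad \mathcal L^\rho=\bigcup_{(I,J|K)_\star\subseteq\mathcal L}(I^\rho,J^\rho|K^\rho)_\star .$$

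For a real function $h$ on $2^N$ and arbitrary $I,J,K\subseteq N$, let

$$\Delta_h(I,J|K)=h(IK)+h(JK)-h(IJK)-h(K).$$

The function is *submodular* if $\Delta_h(i,j|K)\geqslant0$ for all couples. The couples with equality then form a semigraphoid $[h]$. It contains a triple exactly when $\Delta_h$ vanishes on that triple.

Throughout, $\boldsymbol C$ is one of the following four classes:

- $\boldsymbol G$, all semigraphoids;
- $\boldsymbol S$, the *semimatroids* $[h]$, where $h$ is submodular;
- $\boldsymbol L_F$, the semigraphoids *linear* over a fixed field $F$, where $h(K)=\dim\sum_{i\in K}E_i$ for subspaces $E_i$ of a finite-dimensional space $E$;
- $\boldsymbol P$, the *probabilistic* semigraphoids, where $h(K)$ is the entropy of $(\xi_i)_{i\in K}$ for finite-valued random variables $\xi_i$.

Each class is closed under intersections, minors, factors and the addition of loops, cf. [2, 10, 12]. For a finite field, $\boldsymbol L_F\subseteq\boldsymbol P$. Hence a semigraphoid linear over every field belongs to all the classes.

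Let $\Sigma$ be a list of triples $(I_t,J_t|K_t)$, $1\leqslant t\leqslant r$, over $N$, trivial triples being allowed. Its *closure* $\mathfrak c_{\boldsymbol C}(\Sigma)$ is the smallest member of $\boldsymbol C$ over $N$ that contains them. The semigraphoid $\mathfrak c_{\boldsymbol G}(\Sigma)$ is said to have $r$ *generators*. A *rule* consists of a list of antecedents and a consequent triple. A *counterexample* in $\boldsymbol C$ is a member of $\boldsymbol C$ that contains the antecedents but not the consequent. The rule is *unsound* in $\boldsymbol C$ if it has one.

The *graph* of $\Sigma$ joins each element of $I_t$ to each element of $J_t$, for all $t$. If $(ij|K)\in\mathfrak c_{\boldsymbol C}(\Sigma)$ then $ij$ is an edge. Indeed, the couples $(kl|L)$ with $kl\neq ij$ form a semigraphoid linear over every field: let $E_i=E_j$ be a line and the other subspaces zero.

The following results of [12] will be used.

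**(M1)** Factors and expansions of semigraphoids are semigraphoids, two successive expansions compose, and $(\mathcal K_\rho)^\rho\subseteq\mathcal K$ for every semigraphoid $\mathcal K$ (Remark 4, Proposition 5, Corollary 3, Lemma 6).

**(M2)** If an expansion $\mathcal L^\rho$ of a semigraphoid contains a nontrivial triple, then so does $(I^\rho,J^\rho|K^\rho)_\star$ for some $(I,J|K)_\star\subseteq\mathcal L$ (Proposition 6).

**(M3)** The class $\boldsymbol L_F$ is closed under expansions (Lemma 17, whose proof does not change the field).

**(M4)** A semigraphoid with at most two generators is linear over every field (Theorem 2).

**(M5)** If $K_s\not\subseteq I_tJ_tK_t$ for all $s\ne t$, then $\bigcup_t(I_t,J_t|K_t)_\star$ is a semigraphoid linear over every field (Remark 2, Proposition 7).

Let $B_1,\dots,B_k$ be disjoint sets, called blocks, whose union $B$ is disjoint from $Z$. The blocks are *independent given* $Z$ in $\mathcal L$ if $(yz|S)\in\mathcal L$ whenever $y,z$ lie in different blocks and $Z\subseteq S\subseteq BZ-yz$.

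**Lemma 1.** *(i) Independence of $k$ blocks given $Z$ is equivalent to containing a list of $\lceil\log k\rceil$ triples.*

*(ii) Let the blocks be independent given $Z$ in a semigraphoid $\mathcal L$. If $y,z\in B_a$ and $Z\subseteq S\subseteq BZ-yz$, then $(yz|S)\in\mathcal L$ if and only if $(yz|Z(S\cap B_a))\in\mathcal L$.*

*Proof.* (i) Number the blocks in binary. For each digit take the triple $(I,J|Z)$, where $I$ and $J$ are the unions of the blocks with digit $0$ and $1$. Any two blocks differ in some digit.

(ii) Let $w\in S$ lie in another block, and put $L=S-w$. Both $(yw|L)$ and $(yw|zL)$ belong to $\mathcal L$. By (1), $(yz|wL)\in\mathcal L$ is equivalent to $(yz|L)\in\mathcal L$. Remove such elements $w$ one by one. $\square$

## 3. Expansions

For a list $\Sigma$, let $\Sigma^\rho$ be the list of the triples $(I_t^\rho,J_t^\rho|K_t^\rho)$.

**Proposition 1.** *Each of the four classes is closed under expansions, and $\mathfrak c_{\boldsymbol C}(\Sigma^\rho)=\mathfrak c_{\boldsymbol C}(\Sigma)^\rho$.*

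*Proof.* By (M1) and (M3), the first assertion needs a proof only for $\boldsymbol S$ and $\boldsymbol P$, and only when a single element $k$ is split into $k'$ and $k''$. The initial case distinction follows Lemma 17 of [12].

Let $\mathcal L=[h]$. In the case of $\boldsymbol S$, adding a modular function makes $h$ a polymatroid. Every semigraphoid with factor $\mathcal L$ contains $\mathcal L^\rho$, by (M1). Since the class is closed under intersections, it suffices to exclude each couple $s\notin\mathcal L^\rho$ by a member of the class with factor $\mathcal L$.

Let $h_1$ arise by making $k'$ a copy of $k$ and $k''$ a constant, and let $h_2$ arise the other way round. Both give the factor $\mathcal L$. So does the function obtained from $h_1$ by attaching a common independent bit to $k'$ and $k''$, and this function excludes all couples $(k'k''|S)$.

If $s=(ik'|S)$ with $i\neq k''$ belongs to $[h_1]$, then $(ik|S-k'')\in\mathcal L$, and hence $s\in\mathcal L^\rho$. The element $k''$ is treated symmetrically. If $s=(ij|S)$ with $i,j\in N-k$, and $S$ contains both or none of $k',k''$, then again $s\in[h_1]$ implies $s\in\mathcal L^\rho$.

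Up to symmetry, there remains $s=(ij|k'K)$ with $K\subseteq N-ijk$ and $s\in[h_1]\cap[h_2]$. Then $(ij|kK)$ and $(ij|K)$ belong to $\mathcal L$. The couple $(ik|K)$ does not, for otherwise $(i,jk|K)_\star\subseteq\mathcal L$ and $s\in\mathcal L^\rho$. Likewise $(jk|K)\notin\mathcal L$.

*Semimatroids.* Put $u=h(kK)-h(K)$, $a=\Delta_h(i,k|K)>0$ and $b=\Delta_h(j,k|K)>0$. Adding $k$ to $K$, $iK$, $jK$ and $ijK$ increases $h$ by $u$, $u-a$, $u-b$ and $u-a-b$, respectively. Let $\lambda=u-\min\{a,b\}\geqslant0$. For $S\subseteq N-k$ define

$$h'(S)=h(S),\quad h'(k''S)=h'(k'k''S)=h(kS),\quad h'(k'S)=\min\{h(kS),\,h(S)+\lambda\}.$$

This is a principal extension of $h$, hence a polymatroid [9], and $[h']$ has the factor $\mathcal L$. It excludes $s$ because

$$\Delta_{h'}(i,j|k'K)=(u-a)+(u-b)-\lambda-(u-a-b)=\min\{a,b\}>0 .$$

*Random variables.* Replace $\xi$ by the pair of two independent copies of it, which leaves $\mathcal L$ unchanged. Now there is a single value of $\xi_K$ given which $\xi_k$ is dependent both on $\xi_i$ and on $\xi_j$. Work conditionally on this value.

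There are events $A$ and $B$, determined by $\xi_i$ and $\xi_j$, such that $a(x)=\Pr(A\,|\,\xi_k=x)$ and $b(x)=\Pr(B\,|\,\xi_k=x)$ are nonconstant on the support of $\xi_k$. Some $x,y$ in the support satisfy both $a(x)\ne a(y)$ and $b(x)\ne b(y)$. Indeed, choose them with $a(x)\ne a(y)$. If $b(x)=b(y)$, replace a suitable one of them by a point where $b$ has another value.

Let $\xi_{k''}=\xi_k$, and let $\xi_{k'}$ be the indicator of $\xi_k\in\{x,y\}$. The factor is $\mathcal L$. As $A$ and $B$ are independent given $\xi_k$, their covariance given $\xi_{k'}=1$ equals

$$w(1-w)\,(a(x)-a(y))\,(b(x)-b(y))\neq0,\qquad w=\Pr(\xi_k=x\,|\,\xi_{k'}=1).$$

Thus $s$ is excluded.

As for the second assertion, $\mathfrak c_{\boldsymbol C}(\Sigma)^\rho$ belongs to $\boldsymbol C$ and contains $\Sigma^\rho$, which gives one inclusion. The factor of $\mathfrak c_{\boldsymbol C}(\Sigma^\rho)$ belongs to $\boldsymbol C$ and contains $\Sigma$, so it contains $\mathfrak c_{\boldsymbol C}(\Sigma)$. The other inclusion now follows from (M1). $\square$

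## 4. Primitive semigraphoids

Let $O=\{+,-,\blacksquare,\circ\}$, and let $\Sigma$ be a list of $r\geqslant1$ triples over $N$. Put $D_t=N-I_tJ_tK_t$. The *type* $\tau(i)\in O^r$ of $i\in N$ has $t$-th coordinate $+$, $-$, $\blacksquare$ or $\circ$ according as $i$ lies in $I_t$, $J_t$, $K_t$ or $D_t$. Every set $Q\subseteq O^r$ carries a list $\Sigma_Q$ in which each element is its own type. The *$r$-canonical* semigraphoids of [12] are the closures $\mathfrak c_{\boldsymbol G}(\Sigma_Q)$ with $Q\supseteq\{+,-,\blacksquare\}^r\cup\{+,-,\circ\}^r$.

**Definition 1.** A type is *primitive* if it has at most one coordinate $\blacksquare$ and at most one coordinate $\circ$. The set of primitive types is denoted by $Q_r$. The closures $\mathfrak c_{\boldsymbol C}(\Sigma_Q)$ with $Q\subseteq Q_r$ are called *primitive*.

The cardinality of $Q_r$ is

$$q_r=2^r+2r\,2^{r-1}+r(r-1)2^{r-2}=(r^2+3r+4)\,2^{r-2}.$$

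For each $i\in N$ choose a *sign vector* $\sigma(i)\in\{+,-\}^r$ that agrees with $\tau(i)$ wherever $\tau(i)$ has a sign. Let $A(i)=\{s\,;\ i\in K_s\}$ and $B(i)=\{t\,;\ i\in D_t\}$, an empty set being replaced by $\{0\}$. The *shares* of $i$ are the elements of

$$i^\rho=\{i\}\times A(i)\times B(i).$$

The share $(i,s,t)$ is given the primitive type obtained from $\sigma(i)$ by writing $\blacksquare$ at the place $s$ and $\circ$ at the place $t$. The place $0$ means no change.

Let $\Pi(i)$ be the set of types of the shares of $i$. Put $\Pi(K)=\bigcup_{i\in K}\Pi(i)$ and $Q=\Pi(N)$. The set $M=N^\rho$ of all shares has a second partition, into the sets $p^\pi$ of shares of type $p\in Q$.

**Theorem 1.** *For each of the four classes and every choice of sign vectors,*

$$\mathfrak c_{\boldsymbol C}(\Sigma)=\big(\mathfrak c_{\boldsymbol C}(\Sigma_Q)^\pi\big)_\rho .$$

*Thus every closure of $r$ triples is a factor of an expansion of a primitive closure over at most $q_r$ elements. If the graph of $\Sigma$ has chromatic number $\chi$, the sign vectors can be chosen so that $|Q|\leqslant(r^2+r+1)\chi$.*

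*Proof.* Within one colour class no coordinate takes both signs, so the class can be given a common sign vector. One sign vector produces at most $r^2+r+1$ primitive types. This proves the last assertion.

Write $(I'_u,J'_u|K'_u)$ for the triples of $\Sigma_Q^\pi$, and let $\mathcal K=\mathfrak c_{\boldsymbol C}(\Sigma_Q^\pi)$ and $\mathcal L=\mathfrak c_{\boldsymbol C}(\Sigma)$. By Proposition 1, the claim is $\mathcal L=\mathcal K_\rho$. By construction,

$$I_u^\rho\subseteq I'_u,\qquad J_u^\rho\subseteq J'_u,\qquad K'_u\subseteq K_u^\rho\subseteq I'_uJ'_uK'_u .$$

So $\mathcal K_\rho$ contains $\Sigma$, and $\mathcal L\subseteq\mathcal K_\rho$.

For the converse, call the set $\{(i,s,t)\,;\ t\in B(i)\}$, with $s\in A(i)$, a *bundle* of $i$. For $S\subseteq M$, let $\varphi(S)$ be the set of those $i\in N$ that have a whole bundle in $S$. We shall find $\mathcal L'\in\boldsymbol C$ over $M$ such that, whenever $y$ and $z$ are shares of different elements,

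$$(yz|S)\in\mathcal L'\iff\big(\varphi(yS)-\varphi(S),\ \varphi(zS)-\varphi(S)\,\big|\,\varphi(S)\big)_\star\subseteq\mathcal L. \tag{4}$$

Suppose that $\mathcal L'$ has been found. Let $(yz|S)\in(I'_u,J'_u|K'_u)_\star$ with $y\in I'_u$ and $z\in J'_u$. These shares have opposite signs at the place $u$, so they belong to different elements $i$ and $j$. Every element of $K_u$ has a bundle in $K'_u$, namely the one with $s=u$. Every bundle of an element of $D_u$ has a share outside $I'_uJ'_uK'_u$, namely the one with $t=u$. Hence

$$K_u\subseteq\varphi(S)\subseteq\varphi(yzS)\subseteq I_uJ_uK_u .$$

If the triple in (4) is nontrivial, it equals $(i,j|\varphi(S))$, and $i,j$ lie outside $K_uD_u$. They then have the same signs at $u$ as their shares, so $(ij|\varphi(S))\in(I_u,J_u|K_u)_\star\subseteq\mathcal L$. This shows that $\mathcal K\subseteq\mathcal L'$.

Now let $(ij|K)\in\mathcal K_\rho$. Choose bundles $R_i,R_j$ of $i,j$ and shares $y\in R_i$, $z\in R_j$. For $S=K^\rho R_iR_j-yz$, the couple $(yz|S)$ lies in $\mathcal K\subseteq\mathcal L'$. By (4), $(ij|K)\in\mathcal L$, as required.

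It remains to find $\mathcal L'$. For $\boldsymbol G$, let it consist exactly of the couples prescribed by (4). Consider (1) for the couples $(yz|wS)$ and $(yw|S)$, where $y\in i^\rho$. Both sides fail unless $z,w\notin i^\rho$. In that case the set $I=\varphi(yS)-\varphi(S)$ does not change when $z$ or $w$ is added to $S$. By (2), each side of (1) then says that $\mathcal L$ contains $(I,\varphi(zwS)-\varphi(S)\,|\,\varphi(S))$. Hence $\mathcal L'$ is a semigraphoid.

In the other classes $\mathcal L=[h]$. It suffices to find a function $h'$ of the same kind that has the form

$$h'(S)=h(\varphi(S))+\sum_{i\in N}g_i(S\cap i^\rho). \tag{5}$$

The terms $g_i$ cancel in $\Delta_{h'}(y,z|S)$ when $y,z$ are shares of different elements, so $\mathcal L'=[h']$ satisfies (4).

For $\boldsymbol S$, take $g_i(T)=-\lambda|T|^2$. This adds $2\lambda$ to $\Delta_{h'}(y,z|S)$ when $y,z$ are shares of the same element. Hence $h'$ is submodular for large $\lambda$.

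For $\boldsymbol P$, let each $\xi_i$ take values in a finite abelian group. Independently for each bundle of $i$, choose its shares uniformly among the tuples with sum $\xi_i$. The shares in an incomplete bundle are uniform and independent of $\xi_N$ and of the other bundles. So the mutual information of $\xi_S$ and $\xi_N$ is $h(\varphi(S))$. Given $\xi_N$, the shares of different elements are independent, so the conditional entropy of $\xi_S$ is a sum over $i$. This gives (5).

For $\boldsymbol L_F$, distinguish one share $(i,s,t_0)$ in each bundle. For every other share $(i,s,t)$, add to $E$ a new direct summand $\{v^{s,t}\,;\ v\in E_i\}$, a copy of $E_i$. Put $v^{s,t_0}=v-\sum_{t\ne t_0}v^{s,t}$, and assign to each share $(i,s,t)$ the space $\{v^{s,t}\,;\ v\in E_i\}$. A sum of vectors from these spaces lies in $E$ exactly when, within each bundle, all its terms come from the same $v$. Thus the span of the shares in $S$ meets $E$ in $\sum_{i\in\varphi(S)}E_i$. Modulo $E$, this span is a direct sum over $i$. Again (5) holds. $\square$

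## 5. Dominators, counterexamples and minors

The notation of Theorem 1 is kept, and $\boldsymbol C$ is any of the four classes.

**Corollary 1.** *Let $(I,J|K)$ be a nontrivial triple and $D=N-IJK$. The closure $\mathfrak c_{\boldsymbol C}(\Sigma)$ contains this triple if and only if $\mathfrak c_{\boldsymbol C}(\Sigma_Q)$ contains a triple $(I',J'|K')$ with*

$$\Pi(I)\subseteq I',\quad \Pi(J)\subseteq J',\quad \Pi(K)\subseteq I'J'K',\quad \Pi(D)\cap K'=\emptyset. \tag{6}$$

*In particular, the answer depends only on the four subsets $\Pi(I),\Pi(J),\Pi(K),\Pi(D)$ of $Q_r$.*

*Proof.* By Theorem 1 and (M1), the question is whether $\mathfrak c_{\boldsymbol C}(\Sigma_Q)^\pi$ contains $(I^\rho,J^\rho|K^\rho)$. Apply (M2) and (3). For the last assertion, note that $Q$ is the union of the four sets. $\square$

**Corollary 2.** *If a rule with antecedents $\Sigma$ is unsound in $\boldsymbol C$, it has a counterexample in which all but at most $4|Q|$ elements are loops. In the probabilistic case the corresponding variables can be taken constant.*

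*Proof.* Let $(I,J|K)$ be the consequent. For each $X\in\{I,J,K,D\}$ and each $p\in\Pi(X)$, select one $i\in X$ with $p\in\Pi(i)$. Intersect all sets occurring in the rule with the set of selected elements, and keep the sign vectors. The four sets of Corollary 1 do not change, so the smaller rule is unsound. Add the remaining elements to a counterexample as loops, or as constant variables. $\square$

**Corollary 3.** *The closure $\mathfrak c_{\boldsymbol C}(\Sigma)$ has at most $4^{|Q|}$ dominators.*

*Proof.* Let $(I,J|K)_\star$ be a dominator, and choose $(I',J'|K')$ as in (6). Put

$$\tilde I=\{i\,;\ \Pi(i)\subseteq I'\},\quad \tilde J=\{i\,;\ \Pi(i)\subseteq J'\},\quad \tilde K=\{i\,;\ \Pi(i)\cap K'\ne\emptyset\}.$$

By (6), $I\subseteq\tilde I$, $J\subseteq\tilde J$ and $\tilde K\subseteq K$. Hence $(\tilde I,\tilde J|\tilde K)$ also satisfies (6), and the closure contains it.

If $i\in K-\tilde K$, then $\Pi(i)\subseteq I'J'$. The types in $\Pi(i)$ come from one sign vector, so no two of them are adjacent in the graph of $\Sigma_Q$. Every element of $I'$ is adjacent to every element of $J'$. Therefore $i\in\tilde I\tilde J$.

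By (3) and maximality, the dominator equals $(\tilde I,\tilde J|\tilde K)_\star$. It is thus determined by a triple over $Q$, and there are $4^{|Q|}$ such triples. $\square$

**Corollary 4.** *At most $4^{rn+q_r}$ semigraphoids over a given $n$-element set $N$ are minors of closures in $\boldsymbol C$ of lists of $r$ triples, the ground sets of these lists being arbitrary.*

*Proof.* Let the list be over $M\supseteq N$, and let $Z$ be contracted. Complete all types to sign vectors by $+$. By Corollary 1, the minor is determined by the types of the elements of $N$ and the two subsets $\Pi(Z)$ and $\Pi(M-NZ)$ of $Q_r$. $\square$

**Remark 1.** When the graph of $\Sigma$ has bounded chromatic number, Corollary 2 gives counterexamples with $O(r^2)$ nontrivial variables. Merging the elements of equal type, as in [12], gives only the bound $4^{r+1}$, and leaves exponentially many elements even for bipartite graphs.

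## 6. The scaffold

Let $N=\{1,\dots,n\}$ and $m\geqslant1$. We construct a short list that forces $m$ independent copies of $N$ to carry the same semigraphoid. One further triple can then impose a different statement on each copy, and all these statements hold in every copy.

The ground set $M_{m,n}$ has $(2m-1)n+1\leqslant2mn$ elements:

$$x_{t,i}\ \ (1\leqslant t\leqslant m,\ i\in N),\qquad c_{e,i}\ \ (1\leqslant e<m,\ i\in N),\qquad d .$$

For $K\subseteq N$ write $K^{(t)}=\{x_{t,i}\,;\ i\in K\}$. The *rows* are the sets $X_t=N^{(t)}$, and the *links* are the sets $C_e=\{c_{e,i}\,;\ i\in N\}$. The *column* $Y_i$ consists of all $x_{t,i}$ and $c_{e,i}$.

For $p\in\{0,1\}$, let $U_p$, $V_p$ and $W_p$ be the unions of $X_e$, $X_{e+1}$ and $C_e$, respectively, over $1\leqslant e<m$ with $e\equiv p\pmod 2$. The *$p$-blocks* are the sets $X_eC_eX_{e+1}$ for these $e$, together with the remaining rows taken singly.

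**Definition 2.** The *scaffold* $\Phi_{m,n}$ consists of the following triples, where $p$ takes both values:

- (A) the triples of Lemma 1(i) making the columns independent given $\emptyset$;
- (B) the triples of Lemma 1(i) making the $p$-blocks independent given $d$;
- (C) $(U_p,W_p|d)$ and $(V_p,W_p|d)$;
- (D) $(V_p,d|U_pW_p)$ and $(U_p,d|V_pW_p)$.

Its length is at most $\lceil\log n\rceil+2\lceil\log m\rceil+8$. A list $\Sigma$ of $m$ triples over $N$ is encoded by the single triple

$$\delta_\Sigma=\Big(\bigcup_t I_t^{(t)},\ \bigcup_t J_t^{(t)}\ \Big|\ d\cup\bigcup_t K_t^{(t)}\Big).$$

For a semigraphoid $\mathcal K$ over $M_{m,n}$, let $\mathcal K[t]$ be its minor on $X_t$ with $d$ contracted, regarded as a semigraphoid over $N$.

**Lemma 2.** *If a semigraphoid $\mathcal K$ contains the scaffold, then $\mathcal K[1]=\dots=\mathcal K[m]$. Moreover, $\mathcal K$ contains $\delta_\Sigma$ if and only if $\mathcal K[1]$ contains $\Sigma$.*

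*Proof.* Fix $e<m$, let $p$ be its parity, and drop the index $p$ from $U,V,W$. For $i\in N$ put $U'=U\cap Y_i$ and $U''=U-Y_i$, and define $V',V''$ similarly. By (A), $\mathcal K$ contains $(V',U''V''|U'W)$. By (D), it contains $(V',d|UV''W)$. Hence, by (2), it contains $(V',U''V''d\,|\,U'W)$.

Write $x_i=x_{e,i}$, $y_i=x_{e+1,i}$, $R_i=X_eX_{e+1}-x_iy_i$ and $Z=C_ed$. Take the couples of the last triple that join $y_i$ to an element of $R_i$ and are conditioned on $d$. By (B) and Lemma 1(ii), their conditioning sets may be cut down to $dX_eC_eX_{e+1}$. This and the symmetric argument give

$$(y_i,R_i|x_iZ)_\star\subseteq\mathcal K,\qquad (x_i,R_i|y_iZ)_\star\subseteq\mathcal K. \tag{7}$$

These relations allow $x_i$ to be replaced by $y_i$. Let $a,b\in R_i$ and $L\subseteq R_i$, subject to the couples below being defined. We use (1) and (7).

- If $(bx_i|LZ)\in\mathcal K$, then $(by_i|x_iLZ)\in\mathcal K$ gives $(by_i|LZ)\in\mathcal K$.
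- If $(ab|x_iLZ)\in\mathcal K$, then $(ay_i|bx_iLZ)\in\mathcal K$ gives $(ab|x_iy_iLZ)\in\mathcal K$. Next, $(ax_i|y_iLZ)\in\mathcal K$ gives $(ab|y_iLZ)\in\mathcal K$.

The converse implications hold by symmetry. Replacing the elements one at a time, we obtain

$$(x_ix_j|K^{(e)}Z)\in\mathcal K\iff(y_iy_j|K^{(e+1)}Z)\in\mathcal K .$$

By (C), each of $X_e$ and $X_{e+1}$ is independent of $C_e$ given $d$. Lemma 1(ii) removes $C_e$ from both sides, so $\mathcal K[e]=\mathcal K[e+1]$.

Two different rows lie in different $0$-blocks or in different $1$-blocks. Hence the rows are independent given $d$. The couples of $\delta_\Sigma$ that join different rows therefore belong to $\mathcal K$. By Lemma 1(ii), those within the row $X_t$ all belong to $\mathcal K$ exactly when $\mathcal K[t]$ contains $(I_t,J_t|K_t)$. $\square$

## 7. Lifting to the scaffold

This section shows that the scaffold imposes no restriction on $\mathcal K[1]$. The linear case explains the construction.

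**Lemma 3.** *Every $\mathcal L\in\boldsymbol L_F$ over $N$ equals $\mathcal K[1]$ for some $\mathcal K\in\boldsymbol L_F$ containing the scaffold.*

*Proof.* Let $\mathcal L$ be represented by subspaces $E_i\subseteq E$. Put $A=\bigoplus_iE_i^*$. Let $A_0\subseteq A$ consist of the tuples of restrictions of linear forms on $E$. The projection of $A_0$ to the coordinates in $K$ has dimension $\dim\sum_{i\in K}E_i$. On $A^m$ define linear maps

$$x_{t,i}(a)=a_{t,i},\qquad c_{e,i}(a)=a_{e+1,i}-a_{e,i},\qquad d(a)=(a_t+A_0)_{t=1}^m .$$

Let $f(S)$ be the rank of the joint map of the elements of $S$. Passing to transposes shows that $\mathcal K=[f]$ is linear. The difference $f(dS)-f(d)$ is the rank of the joint map of $S$ restricted to $A_0^m$. Hence $\mathcal K[1]=\mathcal L$.

Different columns depend on different direct summands of $A^m$, which gives (A). Different $p$-blocks depend on different summands of $A_0^m$, which gives (B). The joint map of $U_pW_p$ sends $A_0^m$ onto a product of copies of $A_0$, one for each row and each link involved. The same holds for $V_pW_p$, which gives (C). Finally, each of $U_p$ and $V_p$ is a linear function of the other and of $W_p$, which gives (D). $\square$

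A general semigraphoid has no differences and no rank function. We therefore lift set functions by a linear operator, and transfer the result to semigraphoids by the theorem on two generators.

**Lemma 4.** *Every semigraphoid $\mathcal L$ over $N$ equals $\mathcal K[1]$ for some semigraphoid $\mathcal K$ containing the scaffold. If $\mathcal L$ is a semimatroid, $\mathcal K$ can be chosen to be a semimatroid.*

*Proof.* Write $M=M_{m,n}$.

*Step 1: a linear operator.* Given $S\subseteq M-d$, join $e$ and $e+1$ whenever $S$ meets $C_e$. This partitions $\{1,\dots,m\}$ into intervals. For such an interval $T$, let $S_T=\{i\,;\ x_{t,i}\in S\text{ for some }t\in T\}$. For an arbitrary real function $h$ on $2^N$, put

$$\hat h(S)=\sum_T h(S_T).$$

When added to $S$, an element $x_{t,i}$ acts on the interval containing $t$. An element of $C_e$ has no effect if $S$ already meets $C_e$. Otherwise it acts on two intervals by merging them.

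If $y$ and $z$ act on no common interval, then $\Delta_{\hat h}(y,z|S)=0$. In the remaining cases, direct substitution gives the following values.

| | Position of $y$ and $z$ | $\Delta_{\hat h}(y,z\mid S)$ |
|---|---|---|
| (a) | $y=x_{t,i}$, $z=x_{u,j}$ with $t,u\in T$ | $\Delta_h(i,j\mid S_T)$ |
| (b) | $y=x_{t,i}$ with $t\in T$; $z$ merges $T,T'$ | $\Delta_h(i,S_{T'}\mid S_T)$ |
| (c) | $y$ merges $T',T$; $z$ merges $T,T''$; $T'\ne T''$ | $\Delta_h(S_{T'},S_{T''}\mid S_T)$ |
| (d) | both merge $T,T'$ | $h(S_TS_{T'})-h(S_T)-h(S_{T'})$ |

Let $f=\hat h_0$, where $h_0(K)=|K|-n-1$. Then $\Delta_{h_0}(I,J|K)=|(I\cap J)-K|$, and the value in (d) is $n+1-|S_T\cap S_{T'}|>0$. Hence $f$ is submodular. Adding one element increases $f$ by an integer between $0$ and $n+1$.

If $\Delta_f(y,z|S)=0$, then (d) does not occur, and in (a)–(c) the entry $\Delta_h(I,J|K)$ has $I\cap J\subseteq K$. This entry equals $\Delta_h(I-K,J-K|K)$, whose three sets are disjoint.

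*Step 2: the element $d$.* Let $f_i$ be the function $f$ for $n=1$, placed on the column $Y_i$. Put $f'(S)=\sum_if_i(S\cap Y_i)$. This function is submodular.

Call $y\notin S$ *redundant* for $S$ if $y=x_{t,i}$ and $S$ contains some $x_{u,i}$ together with all $c_{e,i}$ for $\min\{t,u\}\leqslant e<\max\{t,u\}$. If $y$ is redundant, then $f'(yS)=f'(S)$, and $\hat h(yS)=\hat h(S)$ for all $h$. Otherwise $f'(yS)\geqslant f'(S)+1$.

Define functions $g$ and $\tilde h$ on $2^M$ by

$$g(S)=(n+2)f'(S),\quad g(dS)=f(S),\qquad \tilde h(S)=0,\quad \tilde h(dS)=\hat h(S)\qquad(S\subseteq M-d).$$

Then

$$\Delta_g(y,d|S)=(n+2)\big(f'(yS)-f'(S)\big)-\big(f(yS)-f(S)\big).$$

This is zero when $y$ is redundant, and positive otherwise. In the former case $\Delta_{\tilde h}(y,d|S)=0$ as well. On all other couples, $\Delta_g$ is computed from $f$ or from $f'$. Therefore $g$ is submodular. Together with Step 1, we conclude that every couple $s\in[g]$ has a triple $\theta(s)$ over $N$ such that

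$$\Delta_{\tilde h}(s)=\Delta_h(\theta(s))\quad\text{for all }h. \tag{8}$$

The triple is trivial if the left side vanishes for all $h$. Define

$$\mathcal K=\{s\in[g]\,;\ \theta(s)_\star\subseteq\mathcal L\}.$$

*Step 3: $\mathcal K$ is a semigraphoid.* Let $s_1,s_2\in\mathcal K$ form one side of (1), and let $s_3,s_4$ form the other side. Since $[g]$ is a semigraphoid, $s_3,s_4\in[g]$.

By (M4), the semigraphoid generated by $\theta(s_1)$ and $\theta(s_2)$ equals $[h]$ for a submodular $h$. It is contained in $\mathcal L$. The identity $\Delta(s_1)+\Delta(s_2)=\Delta(s_3)+\Delta(s_4)$ holds for every set function. Applied to $\tilde h$, it gives by (8)

$$\Delta_h(\theta(s_3))+\Delta_h(\theta(s_4))=0 .$$

Both terms are nonnegative, so $[h]\subseteq\mathcal L$ contains both triples. Thus $s_3,s_4\in\mathcal K$.

If $\mathcal L=[h]$ is a semimatroid, then $\tilde h+\lambda g$ is submodular for large $\lambda$, and $\mathcal K=[\tilde h+\lambda g]$ by (8).

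*Step 4: the scaffold and the first row.* We check that $\Delta_g$ and all $\Delta_{\tilde h}$ vanish on every couple of the scaffold. For couples conditioned on $d$, it suffices to check this for all $\hat h$, because $f=\hat h_0$.

- In (A), $f'$ is a sum over the columns and $\tilde h$ is zero.
- In (B), only links of parity $p$ occur. Elements of different $p$-blocks therefore act on no common interval.
- In (C), the only case of the table that can occur is (b), with $S_{T'}=\emptyset$.
- In (D), the element paired with $d$ is redundant.

So $\mathcal K$ contains the scaffold. Finally, the couple $s=(x_{1,i}x_{1,j}|dK^{(1)})$ falls under (a). It belongs to $[g]$ and has $\theta(s)=(i,j|K)$. Hence $\mathcal K[1]=\mathcal L$. $\square$

## 8. Universality

**Theorem 2.** *Let $|N|=n\geqslant1$, $m\geqslant1$ and $\ell=\log(mn)$. There are a set $M\supseteq N$ with $|M|\leqslant8mn(\ell+6)$, a two-element set $Z\subseteq M-N$, and a list $\Phi$ over $M$ with the following property. For every list $\Sigma$ of $m$ triples over $N$, one triple can be added to $\Phi$ so that the resulting list $\Sigma^*$ has length*

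$$r\leqslant\ell+2\log(\ell+6)+15,$$

*and $\mathfrak c_{\boldsymbol C}(\Sigma)$ is the minor of $\mathfrak c_{\boldsymbol C}(\Sigma^*)$ on $N$ with $Z$ contracted. This holds simultaneously for $\boldsymbol C=\boldsymbol G$, $\boldsymbol S$ and every $\boldsymbol L_F$.*

In other words, in these classes $\Sigma$ implies $(I,J|K)$ if and only if $\Sigma^*$ implies $(I,J|KZ)$.

*Proof.* Let $\Sigma'$ consist of $\Phi_{m,n}$ and $\delta_\Sigma$. We claim that

$$\mathfrak c_{\boldsymbol C}(\Sigma')[1]=\mathfrak c_{\boldsymbol C}(\Sigma). \tag{9}$$

The left side belongs to $\boldsymbol C$ and contains $\Sigma$ by Lemma 2, so it contains the right side. Conversely, Lemma 3 or 4 gives $\mathcal K\in\boldsymbol C$ that contains the scaffold and has $\mathcal K[1]=\mathfrak c_{\boldsymbol C}(\Sigma)$. By Lemma 2, $\mathcal K$ contains $\delta_\Sigma$. Hence $\mathfrak c_{\boldsymbol C}(\Sigma')\subseteq\mathcal K$, and (9) follows.

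The list $\Sigma'$ has length $m'\leqslant\log n+2\log m+12\leqslant2\ell+12$, and its ground set has $n'\leqslant2mn$ elements. Apply the construction once more, and put $\Sigma^*=(\Sigma')'$. Its length is at most

$$\log n'+2\log m'+12\leqslant\ell+2\log(\ell+6)+15 .$$

Its ground set has at most $2m'n'\leqslant8mn(\ell+6)$ elements. The scaffold $\Phi=\Phi_{m',n'}$ depends only on $m$ and $n$. In each of the two constructions, identify the old ground set with the first row. Let $Z$ consist of the two elements called $d$. The assertion follows by applying (9) twice. $\square$

**Corollary 5.** *Every semigraphoid with $m$ generators over $n$ elements is a minor of an $r$-canonical semigraphoid, with $r$ as in Theorem 2.*

*Proof.* The elements of a scaffold have distinct types. Indeed, (A) separates the columns, and (B) separates different rows as well as different links of equal parity. The triples (C) single out $W_0$, $W_1$ and $d$. Hence $\Sigma^*$ is isomorphic to $\Sigma_Q$ for some $Q\subseteq O^r$. The last part of the proof of Theorem 1 in [12] shows that every such $\mathfrak c_{\boldsymbol G}(\Sigma_Q)$ is a pure minor, and so a minor, of an $r$-canonical semigraphoid. $\square$

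**Remark 2.** Two lists $\Sigma_1,\Sigma_2$ of length $m$ generate the same semigraphoid if and only if $\Sigma_1^*$ and $\Sigma_2^*$ do. One direction follows by taking minors. For the other, if $\mathfrak c_{\boldsymbol G}(\Sigma_2)$ contains $\Sigma_1$, then $\mathfrak c_{\boldsymbol G}(\Sigma_2')$ contains $\delta_{\Sigma_1}$ by Lemma 2; now use symmetry and repeat the argument.

Section 10 of [12] asks about isomorphisms between pure minors of canonical semigraphoids. We do not describe them. However, testing whether a given bijection is such an isomorphism already includes the equivalence problem for arbitrary lists with $mn$ of order $2^r/r^2$.

## 9. Optimality

Let $v_{\boldsymbol C}(r)$ be the least $v$ such that every rule with $r$ antecedents that is unsound in $\boldsymbol C$ has a counterexample in $\boldsymbol C$ with at most $v$ non-loops. Let $d_{\boldsymbol C}(r)$ be the largest number of dominators in a closure of $r$ triples.

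**Theorem 3.** *For each of the four classes, including $\boldsymbol P$, and every $r\geqslant1$,*

$$\frac{2^{r-16}}{(r+6)^2}\leqslant v_{\boldsymbol C}(r)\leqslant(r^2+3r+4)\,2^r,\qquad 2^{2^r-1}-1\leqslant d_{\boldsymbol C}(r)\leqslant 2^{(r^2+3r+4)2^{r-1}} .$$

*Proof.* The upper bounds are Corollaries 2 and 3. For $Q=\{+,-\}^r$, the closure of $\Sigma_Q$ is $\mathcal R(Q)$. Its dominators are the $2^{2^r-1}-1$ bipartitions of $Q$.

For the remaining bound, put $k=r-15-\lceil2\log(r+6)\rceil$. Then $2^k\geqslant2^{r-16}/(r+6)^2$. Every counterexample has at least two non-loops, so we may assume $k\geqslant1$. Let $\Sigma$ consist of $m=2^{k-1}$ trivial triples over $\{1,2\}$. The list $\Sigma^*$ has length at most $r$, and we pad it with trivial triples.

Consider the rule with antecedents $\Sigma^*$ and consequent $(1,2|Z)$. The closure of $\Sigma$ in $\boldsymbol L_F$ is empty. By Theorem 2, the rule is unsound in every $\boldsymbol L_F$, and hence in all four classes.

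Let $\mathcal K$ be any counterexample. By Lemma 2, its minor $\mathcal K[1]$ contains $\Sigma'$. By Lemma 2 again, the $m$ row minors of $\mathcal K[1]$ coincide, and the first one is empty. Therefore none of the couples $(x_{t,1}x_{t,2}|Z)$, $1\leqslant t\leqslant m$, belongs to $\mathcal K$. This gives $2m=2^k$ non-loops. $\square$

For a semigraphoid $\mathcal L$, let $\mu(\mathcal L)$ be the least number of generators of a semigraphoid that has $\mathcal L$ as a minor.

**Theorem 4.** *(i) Every semigraphoid over $n$ elements has $\mu\leqslant n+5\log n+O(1)$. The proportion of semigraphoids over $\{1,\dots,n\}$ with $\mu\geqslant n-2$ is positive for $n\geqslant7$ and tends to $1$ as $n\to\infty$.*

*(ii) Let $n$ be sufficiently large, $n\leqslant m\leqslant2^{n/2}$ and $\ell=\log(mn)$. The maximum of $\mu$ over the semigraphoids with $m$ generators over $n$ elements lies between*

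$$\ell-2\log(\ell+2)-2\qquad\text{and}\qquad\ell+2\log(\ell+6)+15 .$$

*Proof.* (i) The upper bound is Theorem 2 with $m=|\mathcal R(N)|\leqslant n^22^{n-3}$.

Every set of couples whose conditioning sets have even cardinality is a semigraphoid, because neither side of (1) can hold. Families of this kind were used for gaussoids in [3]. So there are at least $2^{(n^2-n)2^{n-4}}$ semigraphoids. By Corollary 4, the number of those with $\mu\leqslant n-3$ is at most

$$4^{(n-3)n+q_{n-3}}=2^{2n(n-3)+(n^2-3n+4)2^{n-4}} .$$

Their proportion is thus at most $2^{2n(n-3)-(n-2)2^{n-3}}$. This is less than $1$ for $n\geqslant7$ and tends to $0$.

(ii) The upper bound is Theorem 2. For the lower bound, consider the couples $(12|K)$ with $|K|=\lfloor(n-2)/2\rfloor$. Their number $w$ is at least $2^{n-2}/(n-1)$. By (M5), any $m$ of them form a semigraphoid with $m$ generators. For large $n$, the number of these semigraphoids is at least $(w/m)^m\geqslant2^{mn/3}$.

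Suppose that all of them have $\mu\leqslant r$, where we may assume $r\leqslant\ell$. Corollary 4 gives $2(rn+q_r)\geqslant mn/3$. Since $m\geqslant n$, we have $r\leqslant2\log m\leqslant m/12$ for large $n$. Hence

$$mn/12\leqslant q_r\leqslant(\ell+2)^2\,2^{r-2},$$

and the lower bound follows. $\square$

**Remark 3.** The semigraphoids counted in (ii) are linear over every field, and Corollary 4 holds for all four classes. The lower bound in (ii) therefore remains true when the closure is taken in $\boldsymbol S$, $\boldsymbol L_F$ or $\boldsymbol P$.

**Remark 4.** Let $\mathcal M$ be the minor of $\mathfrak c_{\boldsymbol P}(\Sigma^*)$ on $N$ with $Z$ contracted. Lemma 2 and Theorem 2 give

$$\mathfrak c_{\boldsymbol P}(\Sigma)\subseteq\mathcal M\subseteq\mathfrak c_{\boldsymbol L_F}(\Sigma)$$

for every finite field $F$. So Theorem 2 extends to $\boldsymbol P$ for the lists whose probabilistic closure is linear over a finite field. We have not proved it for all lists. The proof of Lemma 3 uses differences of independent uniform vectors, and we have no substitute for them in an arbitrary distribution. Whether some other list of logarithmic length has $\mathfrak c_{\boldsymbol P}(\Sigma)$ as a minor of its probabilistic closure is left open.
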